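# Optimal Treatment Personalization with Latent Bandits under Model Error and Adaptive Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent variable model can shorten the search for a patient's best treatment. Mwai, Carlsson and Johansson (2023) proved that their LLPT Explorer stops in optimal expected time, up to a constant factor, when the model is exact and rewards are stationary and Gaussian. We remove these assumptions and determine the exact constant. Each latent state carries an arbitrary dominated set of reward distributions, from which an adaptive adversary chooses in every round. We prove a lower bound at every confidence level and give one algorithm that attains it as the error probability δ tends to zero. The algorithm is optimal in the worst case, and also on every uniformly integrable subclass of the model without knowing the subclass. Under a moment condition, its worst-case excess time is $O(\sqrt{\log(1/\delta)})$. We also find the exact constant when several treatments are acceptable. With a single correct arm, an adaptive adversary is to first order no stronger than an i.i.d. one. With $K$ acceptable arms it can multiply the stationary search time by $K$, and by no more.

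## 1 Introduction

Choosing a therapy for a chronic disease often takes a series of trials, each of which burdens the patient. If patients fall into a few subtypes, it is enough to rule out the subtypes that call for a different treatment. Mwai et al. (2023) formalized this as fixed-confidence pure exploration in latent bandits. Their main result (Proposition 2) states that, in latent state $s$ and context $x$, the stopping time $\tau$ of the LLPT Explorer satisfies

$$\lim_{\delta\to0}\frac{\mathbb E[\tau\mid s,x]}{\log(1/\delta)}\le\frac{\text{const}}{C^*(s,x)},\qquad C^*(s,x)=\max_w\min_{u\in\mathrm{Alt}(s)}\sum_a w_a\frac{(\mu_{a,x,s}-\mu_{a,x,u})^2}{2\sigma^2}. \tag{1}$$

Here $w$ is a distribution over arms, $\mu_{a,x,s}$ is a mean reward, and $\mathrm{Alt}(s)$ is the set of states with a different optimal arm.

For an exact model, more is known. The constant can be taken to be one (Chernoff, 1959; Nitinawarat et al., 2013), and lower-order terms have been studied in depth (Keener, 1984; Peng and Cheng, 2026). The optimal constant is also known for general dominated models with i.i.d. rewards (Degenne and Serré, 2026). In practice, a fitted model is not exact, and its error may change with the course of the disease and with earlier treatments. Mwai et al. leave misspecification as an open direction. The sharp rates we know of against adaptive adversaries concern two hypotheses (Brandão et al., 2020; Modak et al., 2023; 2025). We solve the problem for any finite number of latent states and arms.

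**Main contributions.** **1)** We formulate latent bandits in which the model error is chosen adaptively from arbitrary known sets (Section 2). **2)** We prove a lower bound on the stopping time without compactness or moment assumptions (Section 3). **3)** We give an algorithm that matches the bound on all uniformly integrable subclasses at once, and we bound its stopping time at finite δ (Sections 4, 5). **4)** We find the exact constant when several arms are acceptable, and the sharp price of adaptive drift in that case (Sections 5.1, 6).

## 2 Problem formulation

There are $K$ arms and a set $\mathcal S$ of $M$ latent states. As in (1), all statements are conditional on the initial context, which we drop from the notation. Rewards take values in a space with a countably generated σ-field. All reward laws have densities with respect to one probability measure ν. This covers all laws with Lebesgue densities, and all laws on a countable set.

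A *profile* $P=(P_a)_{a\le K}$ lists a reward law for each arm, with densities $p_a$. State $s$ has a known nonempty set $\mathcal P_s$ of profiles and a correct arm $a^*_s$. The sets are otherwise arbitrary and may couple the arms. We assume that $\mathrm{Alt}(s)=\{u:a_u^*\ne a_s^*\}$ is nonempty. We write $\operatorname{conv}\mathcal Q$ for the finite mixtures of profiles in $\mathcal Q$, with the same weights for all arms. For a distribution $w$ over arms, $wP$ is the law of an arm–reward pair with density $w_ap_a(r)$.

In round $t$, a strategy φ computes a distribution $w_t$ from the history. Nature picks a profile $P_t$, knowing the past and $w_t$, and possibly using private randomness. Then $(A_t,R_t)\sim w_tP_t$ is drawn and observed. Let $\mathcal F_{t-1}$ contain everything that precedes this draw. At a possibly randomized stopping time $\tau\ge1$, the strategy recommends an arm $\hat a$.

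An *environment in* $\mathcal Q$ is a rule for nature that always picks $P_t\in\mathcal Q$. By randomizing, such an environment can reproduce any profile in $\operatorname{conv}\mathcal Q$. A strategy is **δ-PAC** if

$$\mathbb P(\tau<\infty,\ \hat a\ne a_s^*)\le\delta\quad\text{for every }s\text{ and every environment in }\mathcal P_s .$$

For nonempty $\mathcal Q\subseteq\mathcal P_s$, let $\bar\tau_\phi(\mathcal Q)$ be the supremum of $\mathbb E[\tau]$ over environments in $\mathcal Q$. The choice $\mathcal Q=\mathcal P_s$ gives the worst case, and a singleton describes a stationary patient. Mwai et al. treat the case in which every $\mathcal P_s$ is a single Gaussian profile.

### 2.1 The information rate

For $\beta>0$, put $\alpha=1/(1+\beta)$, so that $\alpha\beta=1-\alpha$. Define

$$H_\beta(w;P,Q)=\sum_aw_a\int p_a^\alpha q_a^{1-\alpha}\,d\nu,\qquad D_\beta=-\frac{\log H_\beta}{1-\alpha},\qquad D_0=\sum_aw_a\mathrm{KL}(P_a\|Q_a).$$

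Thus $D_\beta$ is the Rényi divergence of order α between $wP$ and $wQ$, and $e^{-\beta D_\beta}=H_\beta^{1+\beta}$. It is nonincreasing in $\beta\ge0$ (van Erven and Harremoës, 2014). Set

$$d_{\beta,u}(w,P)=\inf_{Q\in\operatorname{conv}\mathcal P_u}D_\beta(w;P,Q),\qquad C_\beta(s,\mathcal Q)=\inf_{P\in\operatorname{conv}\mathcal Q}\ \sup_w\ \min_{u\in\mathrm{Alt}(s)}d_{\beta,u}(w,P).$$

The rate that governs the problem is

$$C(s,\mathcal Q)=\lim_{\beta\downarrow0}C_\beta(s,\mathcal Q)\in[0,\infty]. \tag{2}$$

We use $1/0=\infty$ and $1/\infty=0$. Always $C\le C_0$. The limit in (2) discards information carried only by events of vanishing probability.

Two properties of a class $\mathcal Q\subseteq\mathcal P_s$ will be used.

- It is *uniformly integrable* if $\sup_{P\in\mathcal Q,a}P_a(F)\to0$ as $\nu(F)\to0$. Every finite class has this property.
- It is *regular*, with constant $V<\infty$, if each $u\ne s$ has a profile $Q^u\in\mathcal P_u$ such that $\int p_a^2/q_a^u\,d\nu\le V$ for all $P\in\mathcal Q$ and all $a$.

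In a Gaussian model with common variance, every class with bounded means has both properties.

## 3 Lower bound on stopping time

We first relate the Rényi and KL divergences.

**Lemma 1.** *Let $0<\beta\le1/2$. Let $E\ge0$ be a function of the arm and reward with $\mathbb E_{wQ}E\le1$ and $v:=\mathbb E_{wP}[E^{-1}+E^{1/2}]<\infty$. Then*
$$D_\beta(w;P,Q)\ge\mathbb E_{wP}\log E-2\beta v .$$

**Lemma 2.** *If $\mathcal Q\subseteq\mathcal P_s$ is regular, then for all $u$, $w$, $P\in\operatorname{conv}\mathcal Q$ and $0<\beta\le1/2$,*
$$d_{0,u}-4\sqrt V\beta\le d_{\beta,u}\le d_{0,u}\le\log V .$$
*In particular, $C(s,\mathcal Q)$ equals the KL expression $C_0(s,\mathcal Q)$.*

**Proposition 1.** *For $\delta\in(0,1/2)$, every δ-PAC strategy φ, every $s$ and every nonempty $\mathcal Q\subseteq\mathcal P_s$,*
$$\bar\tau_\phi(\mathcal Q)\ge\frac{\mathbf{kl}(1-\delta\,\|\,\delta)}{C(s,\mathcal Q)},$$
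*where $\mathbf{kl}$ is the KL divergence between Bernoulli laws.*

**Proof summary.** *Nature plays i.i.d. from a nearly least favorable mixture. We apply the change of measure of Kaufmann et al. (2016) to an alternative blended with a little of the true profile. The blending is nearly undetectable over a fixed horizon, and it lets us use Lemma 1. Full proofs for this section are in Appendix A.1.*

## 4 Algorithm

Tracking a fixed allocation is not enough here. The best allocation depends on nature's profile, which can change in every round. Our algorithm, the *Robust Explorer*, instead directs its samples at the alternatives against which it has the least evidence.

### 4.1 Sampling rule

A *design* consists of a distribution $w$ over arms and a *bet* $E_u(a,r)$ against each state $u$. Bets are bounded away from $0$ and $\infty$, and satisfy
$$\mathbb E_{wQ}E_u\le1\quad\text{for all }Q\in\mathcal P_u. \tag{3}$$

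**Lemma 3.** *For $0<\beta\le1/2$ and $\varepsilon>0$ there is an integer $B$ with the following property. For every class $\mathcal Q$ and every distribution λ on $\mathcal S$, some design with bets in $[B^{-2},B^2]$ satisfies*
$$\sup_{P\in\mathcal Q}\sum_u\lambda_u\mathbb E_{wP}E_u^{-\beta}\le\sup_{P\in\operatorname{conv}\mathcal Q}\ \inf_{w'}\sum_u\lambda_ue^{-\beta d_{\beta,u}(w',P)}+\varepsilon .$$

Once the alternatives are weighted, then, nothing is lost by choosing the design before nature moves.

A *tester* is a triple $T=(s,\beta,\pi)$. The map π rounds a distribution λ on $\mathrm{Alt}(s)$ to a grid of distributions with a fixed common denominator, and returns a design attached to the grid point. The tester *supports* the arm $a_s^*$. It has *rate $c$ on $\mathcal Q$* if, for every λ, the design $\pi(\lambda)$ satisfies
$$\sum_u\lambda_u\mathbb E_{wP}E_u^{-\beta}\le e^{-\beta c}\quad\text{for all }P\in\mathcal Q. \tag{4}$$

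**Lemma 4.** *(i) For $0<\beta\le1/2$ and every real $c<C_\beta(s,\mathcal Q)$, some tester $(s,\beta,\pi)$ has rate $c$ on $\mathcal Q$.*

*(ii) There is one sequence of testers $T_{\circ,1},T_{\circ,2},\dots$ with the following property. For every $s$, every uniformly integrable $\mathcal Q\subseteq\mathcal P_s$ and every real $c<C(s,\mathcal Q)$, some member has state $s$ and rate $c$ on $\mathcal Q$.*

**Proof summary.** *Lemma 3 uses the minimax theorem twice, the second time in the variables $(w,wE)$, in which the problem is convex. Lemma 4 follows by discretization. See Appendix A.2.*

The user may choose a nonempty *target* $\mathcal T_s\subseteq\mathcal P_s$ for each state. The default is $\mathcal T_s=\mathcal P_s$. For $j\ge1$, let $T_{s,j}$ be a tester with state $s$, parameter $\beta=2^{-j}$ and rate $C_\beta(s,\mathcal T_s)-\beta$ on $\mathcal T_s$. If this number is infinite, we ask for rate $j$. An optimistic index decides which tester plays.

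**Algorithm 1: Robust Explorer.** For epochs $k=1,2,\dots$, do the following with $N=4^k$.

1. Activate the testers $T_{l,j}$ with $l\in\mathcal S\cup\{\circ\}$ and $j\le k$. Give $T=T_{l,j}$ the bonus $b_T=2^{(k+j)/2}$.
2. Give each tester a fresh counter $n_T=0$ and fresh evidence $z_T(u)=0$ for each alternative $u$ to its state. Its *score* is $Z_T=\min_uz_T(u)$.
3. Repeat for $N$ rounds:
   - Select a tester $T=(s,\beta,\pi)$ maximizing $(Z_T+b_T)/n_T$, read as $+\infty$ if $n_T=0$.
   - Set $\lambda_u\propto e^{-\beta z_T(u)}$ and take the design $(w,E)=\pi(\lambda)$.
   - Draw $A_t\sim w$, observe $R_t$, and increase $n_T$ by one.
   - Add $\log\big((1-1/N)E_u(A_t,R_t)+1/N\big)$ to each $z_T(u)$.
   - Check the stopping rule.

### 4.2 Recommendation rule

Let $S_i(t)$ be the sum of the scores of all testers supporting arm $i$. The sum includes the final scores of completed epochs and the current scores of the running epoch. The algorithm recommends an arm maximizing $S_i(\tau)$.

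### 4.3 Stopping rule

With $L=\log(M/\delta)$, the algorithm stops at
$$\tau=\min\{t:\max_iS_i(t)\ge L\}.$$
This is the only place where δ is used.

## 5 Upper bound on the expected stopping time

The following is our main result.

**Proposition 2.** *The Robust Explorer φ is δ-PAC for every $\delta\in(0,1)$. Moreover, for every state $s$:*

*(a) If $\mathcal Q=\mathcal T_s$, or if $\mathcal Q$ is any nonempty uniformly integrable subset of $\mathcal P_s$, then*
$$\lim_{\delta\to0}\frac{\bar\tau_\phi(\mathcal Q)}{\log(1/\delta)}=\frac1{C(s,\mathcal Q)} .$$

*(b) Suppose that $C=C(s,\mathcal T_s)\in(0,\infty)$ and that $C_\beta(s,\mathcal T_s)\ge C-\kappa\beta$ for $0<\beta\le1/2$. For a regular target, the latter holds with $\kappa=4\sqrt V$. Then for every δ,*
$$\bar\tau_\phi(\mathcal T_s)\le\frac LC+\frac{\kappa_1\sqrt L}{C^{3/2}}+\frac{\kappa_1^2}{C^2},\qquad\kappa_1=c_0M(1+\kappa+C),$$
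*where $c_0$ is an absolute constant.*

**Proof summary.** *Condition (4) makes an exponential potential a supermartingale, so a tester of rate $c$ rarely has an index much below $c$. The selection rule then forces the total score to grow at rate $c$. Testers that support a wrong arm contribute at most one to this total in expectation. See Appendix A.3.*

**Remark 1.** By Proposition 1, no δ-PAC strategy has a smaller limit on $\mathcal Q$, even if it is designed for $\mathcal Q$. So the same algorithm is optimal against the worst drift, on every stationary patient, and on the uniformly integrable classes in between. The lower bound uses only i.i.d. environments, so adaptivity gives nature no first-order advantage.

**Remark 2.** No algorithm achieves (a) for all subclasses. Let rewards lie in $\mathbb N\times\{0,1\}$ and let all arms have the same law. State 1 allows every point mass. State 2 has a different correct arm and allows the uniform law on $\{k\}\times\{0,1\}$ for every $k$. For $y\in\{0,1\}^{\mathbb N}$, let $\mathcal Q_y$ consist of the point masses at the pairs $(k,y_k)$. Lemma 1, with $E$ twice the indicator of these pairs, gives $C(1,\mathcal Q_y)\ge\log2$.

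Now draw $y$ uniformly and let nature use $k=t$ in round $t$. The data have the law of an environment in state 2. Hence a δ-PAC strategy has $\bar\tau(\mathcal Q_y)<\infty$ only for $y$ in a set of probability at most $\delta/(1-\delta)$. By Borel–Cantelli along $\delta=2^{-n}$, the limit in (a) fails for almost every $y$.

### 5.1 Several acceptable arms

Mwai et al. note that a nearly optimal treatment often suffices, although their upper bound does not cover this case. Give each state $u$ a nonempty set $I_u$ of acceptable arms, with no arm acceptable in all states. In this subsection, δ-PAC means that $\mathbb P(\tau<\infty,\hat a\notin I_u)\le\delta$ for every $u$ and every environment in $\mathcal P_u$.

Fix $s$ and a regular target $\mathcal T_s$. Let $d(w,P)=(d_{0,u}(w,P))_{u\in\mathcal S}$, a vector whose coordinate $s$ is zero. For $z\in\mathbb R^{\mathcal S}$ define
$$G_0(z)=\max_i\min_{u:\,i\notin I_u}z_u,\qquad G_{n+1}(z)=\inf_{P\in\operatorname{conv}\mathcal T_s}\sup_wG_n\big(z+d(w,P)\big),$$
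and set
$$C^\sharp(s)=\inf_{n\ge1}\frac{G_n(0)}n,\qquad C^{\rm stat}(s)=G_1(0).$$
The quantity $C^{\rm stat}$ is the worst case over $P$ of the formula for stationary instances with multiple correct answers (Degenne and Koolen, 2019).

**Proposition 3.** *(a) If $\mathcal T_s$ is regular, every family of δ-PAC strategies satisfies*
$$\liminf_{\delta\to0}\frac{\bar\tau(\mathcal T_s)}{\log(1/\delta)}\ge\frac1{C^\sharp(s)} .$$

*(b) Let $\mathcal S_0$ be a set of states with regular targets. Suppose the convex hulls of these targets are pairwise at positive distance in the metric $\max_a\mathrm{TV}(P_a,Q_a)$, which is no restriction if $|\mathcal S_0|=1$. Then one family of δ-PAC strategies attains the limit $1/C^\sharp(s)$ for all $s\in\mathcal S_0$.*

*(c) For a regular target, $C^{\rm stat}(s)/|I_s|\le C^\sharp(s)\le C^{\rm stat}(s)$.*

**Proof summary.** *For (a), nature plays the $n$-step game in $n$ long blocks. For (b), the learner simulates a play of the game and uses Lemma 3 to keep its real evidence close to or above the simulated evidence. See Appendix A.4.*

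## 6 Examples

### 6.1 Means known up to ε

Let $\mathcal P_s$ consist of all profiles of $\sigma^2$-sub-Gaussian laws that have Lebesgue densities and means within ε of fitted values $\mu_{a,s}$. Both the means and the shape of the noise may change adaptively. Put
$$\Gamma_s(m)=\max_w\min_{u\in\mathrm{Alt}(s)}\sum_aw_a\frac{(|m_a-\mu_{a,u}|-\varepsilon)_+^2}{2\sigma^2}.$$

**Corollary 1.** *In this model,*
$$C(s,\mathcal P_s)=\min_{\|m-\mu_s\|_\infty\le\varepsilon}\Gamma_s(m),$$
*and Proposition 2(b) applies to $\mathcal T_s=\mathcal P_s$ whenever this number is positive. A Gaussian profile $P\in\mathcal P_s$ with means $m$ and variance $\sigma^2$ has $C(s,\{P\})=\Gamma_s(m)$.*

For $\varepsilon=0$ we recover (1) with constant one, now for adaptively varying sub-Gaussian noise. In general, the triangle inequality in $L^2(w)$ gives
$$\sqrt{C(s,\mathcal P_s)}\ge\sqrt{C^*(s,x)}-\sqrt2\,\varepsilon/\sigma .$$

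Inserting worst-case pairwise divergences into the LLPT program does not give the right rate. Take $\sigma^2=1/2$, $\varepsilon=1$, $\mu_s=(0,2.5)$ and two alternatives with means $(7,4.5)$ and $(-2,-4.5)$. The pairwise program has value $12.5$, while the optimal rate is $14.5$. Nature cannot come closest to both alternatives at once.

### 6.2 Finding any effective treatment

Let $K\ge2$ and $0<\rho\le K^{-3/2}$. Rewards are Gaussian with variance $1/2$, and an arm is acceptable if its mean is positive. State $0$ allows all mean vectors with $m_a\ge\rho$ and $\sum_am_a=1$. State $u\in\{1,\dots,K\}$ allows those with $m_u=0$ and all other means in $[\rho,1]$. Take $\mathcal T_0=\mathcal P_0$.

**Corollary 2.** *In this model, $C^{\rm stat}(0)=K^{-2}$ and $C^\sharp(0)=K^{-3}$.*

The factor $|I_s|$ in Proposition 3(c) is therefore sharp. The proofs for this section are in Appendix A.5.

## 7 Related work

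Identifying one of finitely many known states by choosing experiments goes back to Chernoff (1959). Nitinawarat et al. (2013) extended the first-order theory, and Keener (1984), Lalley and Lorden (1986) and Peng and Cheng (2026) studied the excess over the leading term. Peng and Cheng exhibit exact models whose optimal excess has order $\sqrt{\log(1/\delta)}$, so the order in Proposition 2(b) cannot be lowered in general. For composite models with i.i.d. rewards, optimal constants were found by Garivier and Kaufmann (2016), Degenne and Koolen (2019) and Degenne and Serré (2026). The last of these also obtains one algorithm for all instances from a countable family of experts. Réda et al. (2021) treat a model error that is fixed in time. We claim no new constant for exact stationary models.

The closest work on adaptive adversaries concerns two hypotheses. Brandão et al. (2020) proved that the Stein exponent for closed convex sets on a finite alphabet is the same for adaptive and i.i.d. adversaries. Modak et al. (2025) studied the sequential version, and Modak et al. (2023) studied fixed-length tests between two adversarial channels. Proposition 2 extends this equivalence to controlled sequential identification among many states, and Corollary 2 shows where it ends. Saha and Ramdas (2026) adapt to an unknown alternative in passive robust testing. Kim (2026) and Zierahn et al. (2026) study best-arm identification under a shift common to all arms, and the latter point out that randomized sampling is necessary there.

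Our proofs borrow several ideas.

- Bets satisfying (3) are e-variables. Their duality with KL and Rényi projections is developed by Li (1999), Grünwald et al. (2024) and Larsson et al. (2025).
- Balancing several objectives through weights is Blackwell's (1956) method. Weighted alternatives appear in Degenne et al. (2019) and, with exponential moments, in Kartik et al. (2022).
- Adapting to an unknown restriction on the opponent is the aim of opportunistic approachability (Bernstein et al., 2014).
- Proposition 3 uses the viewpoint of weak approachability (Vieille, 1992) and the guide construction of Krasovskii and Subbotin (1988).

## 8 Discussion & conclusion

We have determined the optimal high-confidence search time in latent bandits whose model error may drift adaptively within known sets. With one correct arm, the rate is (2), and a single sampling rule attains it without knowing how much drift occurs. With several acceptable arms and regular targets, the rate is the value of a dynamic game.

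The results are statistical. Our algorithms solve convex programs that may be infinite-dimensional, and we make no claim about computational efficiency or performance at moderate δ. The sets $\mathcal P_s$ must contain the true profiles. If they are confidence sets built from historical data, their failure probability adds to δ. Efficient versions for structured sets are a natural next step.

## References

A. Bernstein, S. Mannor, N. Shimkin. Opportunistic approachability and generalized no-regret problems. *Math. Oper. Res.*, 2014.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

F. Brandão, A. Harrow, J. Lee, Y. Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inf. Theory*, 2020.

H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.

R. Degenne, W. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

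R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.

R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci.*, 1953.

A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

P. Grünwald, R. de Heide, W. Koolen. Safe testing. *J. R. Stat. Soc. B*, 2024.

D. Kartik, A. Nayyar, U. Mitra. Fixed-horizon active hypothesis testing. *IEEE Trans. Autom. Control*, 2022.

E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

S.-J. Kim. Nearly optimal best arm identification for semiparametric bandits. arXiv:2604.03969, 2026.

N. Krasovskii, A. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

S. Lalley, G. Lorden. A control problem arising in the sequential design of experiments. *Ann. Probab.*, 1986.

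T. Lardy, P. Grünwald, P. Harremoës. Reverse information projections and optimal e-statistics. *IEEE Trans. Inf. Theory*, 2024.

M. Larsson, A. Ramdas, J. Ruf. The numeraire e-variable and reverse information projection. *Ann. Statist.*, 2025.

J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999.

E. Modak, M. Bakshi, B. K. Dey, V. Prabhakaran. Sequential adversarial hypothesis testing. arXiv:2511.10181, 2025.

E. Modak, N. Sangwan, M. Bakshi, B. K. Dey, V. Prabhakaran. Hypothesis testing for adversarial channels: Chernoff–Stein exponents. arXiv:2304.14166, 2023.

N. Mwai, E. Carlsson, F. D. Johansson. Fast treatment personalization with latent bandits in fixed-confidence pure exploration. *TMLR*, 2023.

S. Nitinawarat, G. Atia, V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Trans. Autom. Control*, 2013.

C. Peng, J. Cheng. Beyond KL divergence in sequential experiment design. arXiv:2612.34882, 2026.

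C. Réda, A. Tirinzoni, R. Degenne. Dealing with misspecification in fixed-confidence linear top-m identification. *NeurIPS*, 2021.

A. Saha, A. Ramdas. Beyond least-favorable distribution pairs: asymptotically instance-optimal robust hypothesis testing. arXiv:2611.02130, 2026.

T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

N. Vieille. Weak approachability. *Math. Oper. Res.*, 1992.

L. Zierahn, W. Koolen, S. Agrawal, C. Katsimerou, D. van der Hoeven. Best arm identification for bandits with shifting means. arXiv:2610.10488, 2026.

# Appendix

## A Proofs

We use three published results.

- **Ville's inequality.** A nonnegative supermartingale started at $x_0$ ever reaches $x>0$ with probability at most $x_0/x$.
- **Minimax theorem** (Fan, 1953). Let $X$ be a compact convex subset of a Hausdorff topological vector space and let $Y$ be convex. If $F:X\times Y\to\mathbb R$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.
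- **Reverse information projection** (Li, 1999; see Lardy et al., 2024, Theorem 1). Let a law $P$ and a convex set of laws $\mathcal C$ have densities with respect to one σ-finite measure, and suppose $d=\inf_{Q\in\mathcal C}\mathrm{KL}(P\|Q)<\infty$. Then there is a subprobability density $\hat q$ such that $E=p/\hat q$ satisfies $\mathbb E_P\log E=d$ and $\mathbb E_QE\le1$ for all $Q\in\mathcal C$.

Ratios with numerator $p$ are set to zero where $p=0$.

### A.1 Lower bound

**Proof of Lemma 1.** Since $v<\infty$, we have $0<E<\infty$ almost surely under $wP$. On this set, $p^\alpha q^{1-\alpha}=(pE^{-\beta})^\alpha(qE)^{1-\alpha}$. Hölder's inequality gives $H_\beta\le(\mathbb E_{wP}E^{-\beta})^\alpha$, that is, $e^{-\beta D_\beta}\le\mathbb E_{wP}E^{-\beta}$.

By Taylor's formula and $y^2\le4e^{|y|/2}$,
$$e^{-\beta y}\le1-\beta y+\tfrac12\beta^2y^2\max(1,e^{-y/2})\le1-\beta y+2\beta^2(e^{y/2}+e^{-y}).$$
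Put $y=\log E$, take expectations and use $\log(1+x)\le x$. ∎

**Proof of Lemma 2.** For $u=s$, both $d_{0,u}$ and $d_{\beta,u}$ vanish. Let $u\ne s$. The bound $\int p_a^2/q_a^u\le V$ extends to $\operatorname{conv}\mathcal Q$ by convexity. Jensen's inequality then gives $V\ge1$ and $d_{0,u}\le\log V$.

Apply the projection theorem to $wP$ and $\{wQ:Q\in\operatorname{conv}\mathcal P_u\}$. The resulting $E$ has $\mathbb E_{wP}\log E=d_{0,u}$ and $\mathbb E_{wP}E^{-1}\le1$. By Cauchy–Schwarz,
$$\mathbb E_{wP}E^{1/2}\le(V\,\mathbb E_{wQ^u}E)^{1/2}\le\sqrt V .$$
So Lemma 1 applies to every $Q\in\operatorname{conv}\mathcal P_u$ with $v\le2\sqrt V$. ∎

**Proof of Proposition 1.** We may assume that $\bar\tau=\bar\tau_\phi(\mathcal Q)$ and $C=C(s,\mathcal Q)$ are finite. Fix an integer $n$ and $\eta\in(0,1)$ with $1-\delta-\bar\tau/n>\delta+n\eta$, and fix $0<\beta\le1/2$. Since $C_\beta\le C$, some $P\in\operatorname{conv}\mathcal Q$ satisfies
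$$\sup_w\min_{u\in\mathrm{Alt}(s)}d_{\beta,u}(w,P)<C+\beta .$$

Let nature play $P$ in every round. Let $w_a$ be the expected number of pulls of arm $a$ up to time $\tau\wedge n$, divided by $\mathbb E[\tau\wedge n]$. Choose $u\in\mathrm{Alt}(s)$ and $Q\in\operatorname{conv}\mathcal P_u$ with $D_\beta(w;P,Q)<C+\beta$. Put $Q'=(1-\eta)Q+\eta P$.

The function $E=(1-\eta)p/q'$ has $\mathbb E_{wQ}E\le1$ and $v\le v_\eta:=(1-\eta)^{-1}+\eta^{-1/2}$. Lemma 1 gives
$$D_0(w;P,Q')\le C+\beta+2\beta v_\eta-\log(1-\eta).$$

Consider the event $\{\tau\le n,\ \hat a=a_s^*\}$. Under $P$ its probability is at least $1-\delta-\bar\tau/n$, by correctness and Markov's inequality. Under $Q$ its probability is at most δ. The environments $Q$ and $Q'$ can be coupled to agree for $n$ rounds except with probability $n\eta$. So under $Q'$ the probability is at most $\delta+n\eta$.

By the chain rule, the KL divergence between the histories under $P$ and $Q'$, stopped at $\tau\wedge n$, is $\mathbb E[\tau\wedge n]\,D_0(w;P,Q')$. Data processing gives
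$$\bar\tau\,\big(C+\beta+2\beta v_\eta-\log(1-\eta)\big)\ge\mathbf{kl}(1-\delta-\bar\tau/n\,\|\,\delta+n\eta).$$
Let $\beta\to0$, then $\eta\to0$, then $n\to\infty$. We get $\bar\tau C\ge\mathbf{kl}(1-\delta\|\delta)$. In particular, $\bar\tau$ cannot be finite if $C=0$. ∎

### A.2 Designs and testers

We work in $L^2$ of the product of counting measure on the arms and ν. Bounded closed convex sets in this space are weakly compact. Norm-continuous convex functions on such sets are weakly lower semicontinuous. All functions below are uniformly bounded, so closedness and continuity follow from dominated convergence along almost everywhere convergent subsequences.

**Proof of Lemma 3.** Choose $B\ge1$ such that $(h+2B^{-\beta})^{1+\beta}\le h^{1+\beta}+\varepsilon$ for all $h\in[0,1]$.

*Step 1: one profile and one state.* Fix $w$, $P$ and $u$. Let $h=\sup_{Q\in\operatorname{conv}\mathcal P_u}H_\beta(w;P,Q)$, so that $h^{1+\beta}=e^{-\beta d_{\beta,u}(w,P)}$. For functions $E$ with values in $[1/B,B]$, put
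$$F(E,Q)=\alpha\,\mathbb E_{wP}E^{-\beta}+(1-\alpha)\,\mathbb E_{wQ}E .$$
Given $Q$, let $E$ be $(p/q)^\alpha$ clipped to $[1/B,B]$. The integrand $\alpha pE^{-\beta}+(1-\alpha)qE$ is then:

- equal to $p^\alpha q^{1-\alpha}$ where there is no clipping;
- at most $p^\alpha q^{1-\alpha}+pB^{-\beta}$ where $E$ is clipped at $B$;
- at most $p^\alpha q^{1-\alpha}+q/B$ where $E$ is clipped at $1/B$.

Hence $\min_EF(E,Q)\le h+2B^{-\beta}$ for every $Q\in\operatorname{conv}\mathcal P_u$. By the minimax theorem, one $E$ satisfies
$$\alpha x+(1-\alpha)m\le h+2B^{-\beta},\qquad\text{where }x=\mathbb E_{wP}E^{-\beta},\quad m=\sup_Q\mathbb E_{wQ}E\in[1/B,B].$$
The bet $E_u=E/m$ lies in $[B^{-2},B^2]$ and satisfies (3). By the weighted AM–GM inequality,
$$\mathbb E_{wP}E_u^{-\beta}=(x^\alpha m^{1-\alpha})^{1+\beta}\le e^{-\beta d_{\beta,u}(w,P)}+\varepsilon .$$

*Step 2: all profiles at once.* Substitute $f_u(a,r)=w_aE_u(a,r)$. Designs with bets in $[B^{-2},B^2]$ correspond to the pairs $(w,f)$ with
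$$B^{-2}w_a\le f_u(a,\cdot)\le B^2w_a,\qquad\sum_a\int f_u(a,\cdot)\,q_a\,d\nu\le1\quad(u\in\mathcal S,\ Q\in\mathcal P_u).$$
These constraints define a bounded closed convex set. The objective becomes
$$\sum_u\lambda_u\sum_a\int p_a\,w_a\big(f_u(a,\cdot)/w_a\big)^{-\beta}d\nu,$$
where terms with $w_a=0$ are zero. It is affine in $P$ and norm-continuous in $(w,f)$. It is jointly convex in $(w,f)$, because each integrand is the perspective of the convex function $x^{-\beta}$.

By Step 1, for each $P\in\operatorname{conv}\mathcal Q$ its minimum is at most $\inf_{w'}\sum_u\lambda_ue^{-\beta d_{\beta,u}(w',P)}+\varepsilon$. The minimax theorem gives the required pair $(w,f)$. Set $E_u=f_u/w_a$ if $w_a>0$, and $E_u=1$ otherwise. ∎

**Proof of Lemma 4.** (i) For λ supported on $\mathrm{Alt}(s)$, the right side of Lemma 3 is at most $e^{-\beta C_\beta}+\varepsilon$. Choose ε with $e^{-\beta C_\beta}+2\varepsilon\le e^{-\beta c}$, and apply Lemma 3 at each grid point. Replacing λ by $\lambda'$ changes the left side of (4) by at most $B^{2\beta}\|\lambda-\lambda'\|_1$. On a fine enough grid this is at most ε.

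(ii) For each integer $B$, the designs with bets in $[B^{-2},B^2]$ form a subset of a finite product of copies of $\mathbb R$ and $L^1(\nu)$. That space is separable, so the subset has a countable dense subset. Enumerate all testers with $\beta\in\{2^{-j}:j\ge1\}$ whose designs come from these countable sets.

Given $c<C(s,\mathcal Q)$, choose such a β and a number $c'$ with $c<c'<C_\beta(s,\mathcal Q)$. Take a tester of rate $c'$ from (i). By boundedness and uniform integrability, $\mathbb E_{wP}E_u^{-\beta}$ is continuous in the design, uniformly over $P\in\mathcal Q$. Replace the finitely many designs of the tester by close enough members of the dense set. The result is an enumerated tester of rate $c$. ∎

### A.3 Upper bound for the Robust Explorer

**Proof of Proposition 2.** Fix a state $s$ and an environment in $\mathcal P_s$. For the analysis, let the sampling rule run forever.

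*Step 1: correctness.* Let $i\ne a_s^*$. Every tester supporting $i$ has $s$ among its alternatives, so $Z_T\le z_T(s)$. Let $Y_i(t)$ be the sum of $z_T(s)$ over these testers and all epochs so far. Then $S_i\le Y_i$.

By (3), $e^{Y_i}$ is a nonnegative supermartingale started at one. So $S_i$ ever reaches $L$ with probability at most $\delta/M$. At most $M$ arms are supported by any tester, and hence the algorithm is δ-PAC.

Only one tester plays in each round, so $\exp\sum_{i\ne a_s^*}Y_i$ is also a supermartingale. Let $W=\sup_t\sum_{i\ne a_s^*}Y_i(t)$. Ville's inequality gives $\mathbb EW\le1$, and
$$\sum_iS_i(t)\le L+W\qquad\text{for all }t<\tau. \tag{5}$$

*Step 2: growth within an epoch.* From now on the environment is in $\mathcal Q$. Epoch $k$ has length $N=4^k$ and starts after $t_k=\sum_{1\le j<k}4^j$ rounds. Let $U_k(n)$ be the sum of the scores of its testers after $n$ of its rounds. For $c>0$, define the deficit
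$$\Delta_k(c)=\max_{0\le n\le N}\big(cn-U_k(n)\big).$$
Every evidence increment is at least $-\log N\ge-2k$, so
$$0\le\Delta_k(c)\le4^k(c+2k). \tag{6}$$

Suppose an active tester $T^*$ with parameter β has rate $c\in\mathbb R$ on $\mathcal Q$. Put $c'=c+\log(1-1/N)$ and
$$\Phi=\sum_u\exp\big(-\beta(z_{T^*}(u)-c'n_{T^*})\big).$$
When $T^*$ plays, Φ is multiplied by at most $e^{\beta c}\sum_u\lambda_uE_u^{-\beta}$, which has conditional mean at most one by (4). In other rounds Φ does not change. Say that $T^*$ *fails* if $Z_{T^*}+b_{T^*}<c'n_{T^*}$ at some time in the epoch. Since Φ starts at a value at most $M$,
$$\mathbb P(T^*\text{ fails}\mid\mathcal F_{t_k})\le Me^{-\beta b_{T^*}}. \tag{7}$$

If $T^*$ does not fail, its index is always at least $c'$. Every tester $T$ then satisfies $Z_T+b_T\ge c'n_T$ at the moment it is selected. That round lowers its score by at most $2k$, and the score stays fixed until it is next selected. So throughout the epoch,
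$$Z_T\ge c'n_T-c_+-b_T-2k .$$
There are $(M+1)k$ active testers, their bonuses sum to at most $4(M+1)2^k$, and $N(c-c')\le2$. Summing over testers shows that, if $T^*$ does not fail,
$$U_k(n)\ge cn-c_1M(1+c_+)2^k\qquad(0\le n\le N), \tag{8}$$
where $c_1$ is an absolute constant.

*Step 3: from deficits to stopping times.* Suppose that for some $c>0$ and $J<\infty$,
$$\mathbb E[\Delta_k(c)\mid\mathcal F_{t_k}]\le J2^k\qquad\text{for all }k. \tag{9}$$
Let $\tau_n=\tau\wedge n$. Applying (5) at time $\tau_n-1$ gives
$$c(\tau_n-1)\le L+W+\sum_k\mathbf 1\{t_k<\tau_n\}\Delta_k(c).$$
The event $\{t_k<\tau_n\}$ belongs to $\mathcal F_{t_k}$ and implies $4^{k-1}\le\tau_n$. Hence $\sum_k\mathbf 1\{t_k<\tau_n\}2^k\le4\sqrt{\tau_n}$. With $x=\mathbb E\tau_n\ge1$ and $J'=4J+1+c$, Jensen's inequality gives $cx\le L+J'\sqrt x$. It follows that $\sqrt x\le\sqrt{L/c}+J'/c$. Substituting this back and letting $n\to\infty$,
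$$\mathbb E\tau\le\frac Lc+\frac{J'\sqrt L}{c^{3/2}}+\frac{J'^2}{c^2}. \tag{10}$$

*Step 4: part (a).* Let $0<c<C(s,\mathcal Q)$. Some listed tester $T_{l,j}$, with parameter β, has rate $c$ on $\mathcal Q$. This follows from Lemma 4(ii) if $\mathcal Q$ is uniformly integrable, and from the choice of the $T_{s,j}$ if $\mathcal Q=\mathcal T_s$. For $k\ge j$, the bounds (6)–(8) give
$$\mathbb E[\Delta_k(c)\mid\mathcal F_{t_k}]\le c_1M(1+c)2^k+4^k(c+2k)Me^{-\beta2^{k/2}}.$$
For $k<j$ use (6). So (9) holds with a constant $J$ that depends on neither δ nor the environment. By (10), $\limsup_{\delta\to0}\bar\tau_\phi(\mathcal Q)/\log(1/\delta)\le1/c$. Let $c\uparrow C(s,\mathcal Q)$. Proposition 1 gives the matching lower bound and covers the case $C=0$.

*Step 5: part (b).* Let $\mathcal Q=\mathcal T_s$. For $0\le m<k$, the tester $T_{s,k-m}$ has rate $C-(\kappa+1)2^{m-k}$. By (7), it fails at this rate with conditional probability at most $M\exp(-2^{m/2})$. If it does not fail, (8) gives
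$$\Delta_k(C)\le\big((\kappa+1)2^m+c_1M(1+C)\big)2^k .$$
Use the least $m$ for which it does not fail, and use (6) if there is none. Then
$$2^{-k}\,\mathbb E[\Delta_k(C)\mid\mathcal F_{t_k}]\le c_1M(1+C)+(\kappa+1)\Big(1+M\sum_{m\ge1}2^me^{-2^{(m-1)/2}}\Big)+M2^k(C+2k)e^{-2^{(k-1)/2}}.$$
The right side is at most an absolute constant times $M(1+\kappa+C)$. Apply (10) with $c=C$. ∎

### A.4 Several acceptable arms

By Lemma 2, the coordinates of $d(w,P)$ lie in $[0,\log V]$. They are concave in $w$, and hence Borel on the simplex. By induction, each $G_n$ is nondecreasing and 1-Lipschitz in the supremum norm.

**Proof of Proposition 3(a).** Fix $n\ge1$ and $\eta\in(0,1)$, and set
$$m=\left\lfloor\frac{(1-\eta)\log(1/\delta)}{G_n(0)+3n\eta}\right\rfloor .$$
We consider $n$ blocks of $m$ rounds, and let sampling continue after τ.

*The true environment.* Let $z_j=m^{-1}\sum_{t\le jm}d(w_t,P_t)$. Throughout block $j+1$, nature plays a profile $P\in\operatorname{conv}\mathcal T_s$ with
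$$\sup_wG_{n-j-1}(z_j+d(w,P))\le G_{n-j}(z_j)+\eta .$$
By the Lipschitz property, this choice can be made constant on small cubes in $z_j$. It is then measurable and uses finitely many profiles. Concavity gives $z_{j+1}\le z_j+d(\bar w,P)$, where $\bar w$ is the average of $w_t$ over the block. Therefore
$$G_0(z_n)\le G_n(0)+n\eta. \tag{11}$$

*The alternative environments.* Fix $\theta>0$ with $-\log(1-\theta)\le\eta/2$. For $u\ne s$, consider the profiles $(1-\theta)Q+\theta Q^u$ with $Q\in\operatorname{conv}\mathcal P_u$. The infimum of $D_0(w;P,\cdot)$ over them is at most $d_{0,u}(w,P)+\eta/2$. For fixed $P$, their vectors of armwise KL divergences lie in $\mathbb R^K$, so this infimum is unchanged on a suitable countable subfamily. We can thus choose such a profile $Q(w,P)$, measurably in $w$, with
$$D_0(w;P,Q(w,P))\le d_{0,u}(w,P)+\eta .$$
For $u=s$, put $Q(w,P)=P$. The environment for state $u$ computes $P_t$ from the history by the rule above, and plays $Q(w_t,P_t)$.

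Let $\Lambda_u$ be the log-likelihood ratio of the first $nm$ rounds between the true environment and the one for $u$. Under the true environment, its increments have conditional mean at most $d_{0,u}(w_t,P_t)+\eta$. Their conditional second moment is at most $V/\theta+1$, since $y^2\le e^y+e^{-y}$. By Chebyshev's inequality, with probability $1-o(1)$ as $\delta\to0$,
$$\Lambda_u\le m\,z_{n,u}+2nm\eta\qquad\text{for all }u .$$
On this event, (11) shows that every arm $i$ has a state $u$ with $i\notin I_u$ and $\Lambda_u\le(1-\eta)\log(1/\delta)$. A change of measure and the δ-PAC property give
$$\mathbb P(\tau\le nm)\le o(1)+\sum_u\mathbb P\big(\tau\le nm,\ \hat a\notin I_u,\ \Lambda_u\le(1-\eta)\log(1/\delta)\big)\le o(1)+M\delta^\eta .$$
Hence $\bar\tau(\mathcal T_s)\ge(1-o(1))nm$. Divide by $\log(1/\delta)$, let $\delta\to0$ and then $\eta\to0$, and take the supremum over $n$. ∎

**Proof of Proposition 3(b).** By (a), states with $C^\sharp(s)=0$ need no attention, so we remove them from $\mathcal S_0$. Fix $\eta\in(0,1/4)$ with $10\eta<\min_{s\in\mathcal S_0}C^\sharp(s)$.

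*Step 1: designs.* Fix $s\in\mathcal S_0$. For a distribution λ on $\mathcal S$, let
$$h(\lambda)=\inf_{P\in\operatorname{conv}\mathcal T_s}\sup_w\langle\lambda,d(w,P)\rangle .$$
Apply Lemma 3 with $\varepsilon=\beta^2$. On the left use $E^{-\beta}\ge1-\beta\log E$. On the right use Lemma 2 and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. The resulting design satisfies, for all $P\in\mathcal T_s$,
$$\sum_u\lambda_u\mathbb E_{wP}\log E_u\ge h(\lambda)-\beta\big(4\sqrt V+\tfrac12\log^2V+1\big).$$
Take β small and then round λ to a fine grid. Since $d$ and the functions $\log E_u$ are bounded, we obtain for every λ a design $(w,E)$ and a profile $P^\lambda\in\operatorname{conv}\mathcal T_s$, both from finite lists, such that
$$\inf_{P\in\mathcal T_s}\sum_u\lambda_u\mathbb E_{wP}\log E_u\ge h(\lambda)-\eta,\qquad\sup_{w'}\langle\lambda,d(w',P^\lambda)\rangle\le h(\lambda)+\eta. \tag{12}$$

*Step 2: an attempt of length $n$.* Keep real evidence $z_t$ and simulated evidence $y_t$ in $\mathbb R^{\mathcal S}$, both starting at zero. In round $t$, set $\lambda_u\propto\exp(-\gamma(z_{t-1}-y_{t-1})_u)$, with γ chosen below. Play the design for λ and add $\log E_u(A_t,R_t)$ to coordinate $u$ of $z$. Also set $y_t=y_{t-1}+d(w',P^\lambda)$, where $w'$ is chosen so that
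$$G_{n-t}(y_t)\ge G_{n-t+1}(y_{t-1})-\eta .$$
Such a $w'$ exists by the recursion for $G$. The vector $y_t$ takes finitely many values, so the choice is measurable.

The increment ξ of $z-y$ satisfies $\|\xi\|_\infty\le\ell$ for a constant ℓ that does not depend on γ or $n$. In an environment in $\mathcal T_s$, the conditional mean of $\langle\lambda,\xi\rangle$ is at least $-2\eta$, by (12). Take $\gamma=\min(1/\ell,\eta/\ell^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the conditional mean of $\sum_u\lambda_ue^{-\gamma\xi_u}$ is at most $1+3\gamma\eta$. Therefore
$$\mathbb E\sum_ue^{-\gamma(z_n-y_n)_u}\le Me^{3\gamma\eta n}.$$
By Markov's inequality, except with probability $Me^{-\gamma\eta n}$, every coordinate of $z_n-y_n$ is at least $-4\eta n$. In that case
$$G_0(z_n)\ge G_0(y_n)-4\eta n\ge G_n(0)-5\eta n\ge n\big(C^\sharp(s)-5\eta\big). \tag{13}$$

*Step 3: guessing the state.* If $|\mathcal S_0|=1$, no guess is needed. Otherwise run the Robust Explorer at error level η on the model $(\mathcal T_s)_{s\in\mathcal S_0}$, giving each state its own answer. This is allowed because the algorithm and its analysis use $a_s^*$ only as a label. With uniform $w$, the separation assumption and $1-\int\sqrt{pq}\ge\mathrm{TV}^2/2$ show that all rates in this model satisfy $C\ge C_1>0$. By (10), the guess has bounded expected duration, uniformly over environments in the targets.

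*Step 4: the strategy.* In stage $r=1,2,\dots$, put $L_r=\log(2^r/\delta)$. Make a fresh guess $\hat s$, and run a fresh attempt for $\hat s$ of length
$$n=\big\lceil L_r/(C^\sharp(\hat s)-5\eta)\big\rceil .$$
If $G_0(z_n)\ge L_r$, stop and recommend an arm attaining the maximum in $G_0$.

In any state $u$, an unacceptable recommendation in stage $r$ requires $z_{n,u}\ge L_r$. By (3) and Markov's inequality, this has probability at most $\delta2^{-r}$. So the strategy is δ-PAC.

Now take an environment in $\mathcal T_s$ with $s\in\mathcal S_0$. Each guess is wrong with conditional probability at most η. For small δ, (13) shows that each stage ends the search with conditional probability at least $1-2\eta$. Summing the expected lengths of the stages,
$$\bar\tau(\mathcal T_s)\le\frac{\log(1/\delta)}{C^\sharp(s)-5\eta}+O\big(\eta\log(1/\delta)\big)+O_\eta(1).$$
The constant in the first $O$ depends only on $\min_{\mathcal S_0}C^\sharp$. Letting η tend to zero slowly enough with δ, and using (a), proves the claim. ∎

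**Proof of Proposition 3(c).** The function $G_0$ is positively homogeneous. If the same $P$ is used at every step of the recursion, concavity in $w$ gives $G_n(0)\le n\sup_wG_0(d(w,P))$. Taking the infimum over $P$ proves the upper bound.

For the lower bound, let $0<c<C^{\rm stat}(s)$. To each $P$ the maximizer can respond with some $w$ and an arm $i$ such that $d_{0,u}(w,P)\ge c$ whenever $i\notin I_u$. This arm lies in $I_s$, since $d_{0,s}=0$. Over $n$ steps, some arm is used in at least $n/|I_s|$ responses. All increments are nonnegative, so $G_n(0)\ge nc/|I_s|$. ∎

### A.5 Examples

**Proof of Corollary 1.** Let $P\in\operatorname{conv}\mathcal P_s$ have means $m$, so that $\|m-\mu_s\|_\infty\le\varepsilon$. Fix $u$. Let $y_a$ be the point of $[\mu_{a,u}-\varepsilon,\mu_{a,u}+\varepsilon]$ nearest to $m_a$, and put
$$\theta_a=\frac{m_a-y_a}{\sigma^2},\qquad E(a,r)=\exp\big(\theta_a(r-y_a)-\sigma^2\theta_a^2/2\big).$$
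Every $m'$ in that interval has $\theta_a(m'-y_a)\le0$. The sub-Gaussian property therefore gives $\mathbb E_{wQ}E\le1$ for all $Q\in\operatorname{conv}\mathcal P_u$. Also,
$$\mathbb E_{wP}\log E=\sum_aw_a\frac{(m_a-y_a)^2}{2\sigma^2}.$$
The numbers $\theta_a$ and $y_a$ are bounded, and every component of $P$ is sub-Gaussian with bounded mean. So $v$ in Lemma 1 is bounded uniformly, and there is a constant κ such that, for every such $P$,
$$\sup_w\min_{u\in\mathrm{Alt}(s)}d_{\beta,u}(w,P)\ge\Gamma_s(m)-\kappa\beta .$$
If $P$ is Gaussian with variance $\sigma^2$, the Gaussian alternative with means $y$ gives $\sup_w\min_ud_{0,u}(w,P)\le\Gamma_s(m)$. These two bounds prove all the claims. ∎

**The numerical example.** The worst-case pairwise divergences are $(25,0)$ and $(0,25)$, which give the value $12.5$. Write $m=\mu_s+(1-x,\,y-1)$ with $x,y\in[0,2]$. The divergence vectors in $\Gamma_s(m)$ are $((5+x)^2,(2-y)^2)$ and $((2-x)^2,(5+y)^2)$. They dominate $(25+10x,\,4-4y)$ and $(4-4x,\,25+10y)$. Choosing $w$ to equalize the last two gives
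$$\Gamma_s(m)\ge\frac{609+266(x+y)+84xy}{42+14(x+y)}\ge14.5,$$
with equality throughout at $x=y=0$.

**Proof of Corollary 2.** Let $P\in\operatorname{conv}\mathcal P_0$ have means $m$. A profile in $\operatorname{conv}\mathcal P_u$ can match $P$ on every arm except $u$. Hence
$$d_{0,u}(w,P)=w_u\mathrm{KL}\big(P_u\,\|\,\mathcal N(0,1/2)\big)\ge w_um_u^2,$$
with equality for $P\in\mathcal P_0$. It follows that $C^{\rm stat}(0)=\min_m\max_um_u^2=K^{-2}$. Proposition 3(c) then gives $C^\sharp(0)\ge K^{-3}$.

For the reverse bound, we give the minimizer a strategy in the recursion. Fix $\theta\in(0,1]$. At position $z$, put $\lambda_u\propto e^{\theta z_u}$ for $u=1,\dots,K$. Choose a Gaussian profile whose means satisfy
$$\sum_um_u=1,\qquad\rho\le m_u\le K^{-3/2}\lambda_u^{-1/2}.$$
This is possible because $\rho\le K^{-3/2}$ and $K\rho\le1\le K^{-3/2}\sum_u\lambda_u^{-1/2}$, the last step by Jensen's inequality. For every response $w$,
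$$\sum_u\lambda_uw_um_u^2\le K^{-3}.$$
The increments $w_um_u^2$ lie in $[0,1]$, so $\sum_{u=1}^Ke^{\theta z_u}$ grows by a factor of at most $1+\theta K^{-3}+\theta^2$ per step. Since $G_0(z)=\max_{1\le u\le K}z_u$,
$$G_n(0)\le n(K^{-3}+\theta)+\frac{\log K}{\theta}.$$
Divide by $n$, let $n\to\infty$, and then let $\theta\to0$. ∎
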